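# Noisy but Sharp: Closing the Oracle Gap in LLM Certification with Imperfect Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying that a language model's failure rate is below a tolerance often combines $n_J$ verdicts from an imperfect LLM judge with $n_M\ll n_J$ human labels. An oracle that knows the judge's true and false positive rates (TPR/FPR) resolves margins of order $n_J^{-1/2}$. Practical methods, including Prediction-Powered Inference (PPI), resolve only $n_M^{-1/2}$. Feng et al. (2026) named this the Oracle Gap, and asked whether judge modelling combined with PPI could bridge it. We determine when it can, and at what price. Our test is valid in finite samples whenever the judge does not become more accurate on harder items. When its error rates do not vary with difficulty, we prove three results. (1) **Optimal label complexity:** certifying a margin $\epsilon$ at level $\zeta$ takes order $\log(1/\zeta)(1/\epsilon+\omega/\epsilon^2)$ labels, instance by instance, where $\omega$ is the impurity of the easiest and hardest items. (2) **The Oracle Gap:** matching the oracle's margin within a constant factor takes order $\sqrt{n_J}$ labels if both extremes are pure, and order $n_J$ otherwise. (3) **Richer evaluations:** we characterize the label complexity for graded judges, with the exact optimal power in the pure case, and for graded human scores.

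## 1 Introduction

LLM judges make evaluation cheap, but a certificate must account for their errors. Feng et al. (2026) do this by estimating the judge's TPR and FPR from human labels and correcting the rejection threshold of a test on judge verdicts. They observe that both their test and PPI fall well short of an oracle that is given these two rates.

Without assumptions, this shortfall is unavoidable. The efficiency bound for the failure rate has variance of order $1/n_M$, however many verdicts are available (Chen et al., 2026). Prior numerical bounds on TPR and FPR help (Shen et al., 2026), but they supply in advance part of what the oracle knows. This leaves the following question.

*Can an evaluator who knows nothing about the values of a judge's error rates match the oracle, and how many human labels does that take?*

Our answer rests on one observation. Take a stratum on which the model almost never fails. The judge's flag rate there is almost its FPR, and measuring it needs no humans. Humans need only confirm that the stratum is clean. **Confirming that a rate is below $\epsilon$ takes $1/\epsilon$ labels, whereas measuring a rate to within $\epsilon$ takes $1/\epsilon^2$.** A stratum on which the model almost always fails does the same for TPR. Purity is never assumed, because the labels establish it.

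PPI enters as a component of this scheme. Applied to the whole population, it pays for the ambiguity of a typical item. We apply a PPI-style correction only in the extreme strata, and carry the result to the population through the judge model.

**Contributions.**

1. **A finite-sample certification procedure.** Its Type-I guarantee has no asymptotic remainder and needs only a one-sided condition on the judge (Theorem 5.1).
2. **The price of closing the Oracle Gap.** We prove matching instance-wise bounds on the number of labels, with the lower bound covering all adaptive procedures (Theorem 5.3). We also show that the condition on the judge cannot be dropped, and treat randomly sampled labels (Theorems 5.5 and 5.6).
3. **Beyond pass/fail.** For graded judges, it is optimal up to constants to label where judge and stratum disagree most (Theorem 5.7). For graded human scores, a linear system decides between $1/\epsilon$ and $1/\epsilon^2$ labels (Theorem 5.8).

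## 2 Related Work

**Inference with imperfect judges.** Correcting a rate by TPR and FPR goes back to Rogan and Gladen (1978). PPI (Angelopoulos et al., 2023) and its stratified and active versions (Fisch et al., 2024; Zrnic and Candès, 2024) need no judge model. Chen et al. (2026) give the efficiency bound for this setting, and Dorner et al. (2025) limit the savings from weak judges. *These methods improve the constant in $n_M^{-1/2}$. We change the exponent, under an assumption that they do not make.*

**Identification without labels.** Constant error rates across populations are the basis of the design of Hui and Walter (1980). Two conditionally independent measurements determine a two-class mixture up to two parameters (Hall and Zhou, 2003; Henry et al., 2014), a known fact that we rederive in Appendix D. Work on label noise removes the ambiguity by assuming pure "anchor" points (Menon et al., 2015; Liu and Tao, 2016). With more classes, the role of zero patterns is known from nonnegative matrix factorization (Krone and Kubjas, 2021). *We do not assume anchors. We determine the cost of verifying them, including when they are rare or impure.*

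**Design and lower bounds.** Querying items on which two views disagree is the idea of co-testing (Muslea et al., 2006). Our variance calculation follows Elfving (1952), and our lower bounds use the standard adaptive change of measure (Kaufmann et al., 2016). The one-sided condition is in the spirit of monotone instruments (Manski and Pepper, 2000). *To our knowledge, the resulting label complexities are new.*

## 3 Certification Setting

Each item has a human label $S_M\in\{0,1\}$, where $1$ means failure, and a judge verdict $S_J\in\{0,1\}$. Write $R_M=\mathbb E S_M\in(0,1)$, $R_J=\mathbb E S_J$ and
$$\mathrm{TPR}=P(S_J=1\mid S_M=1),\qquad \mathrm{FPR}=P(S_J=1\mid S_M=0),\qquad \gamma=\mathrm{TPR}-\mathrm{FPR}.$$
We test $\mathcal H_0:R_M\ge\alpha$, with $\alpha<1$, at level $\zeta\le1/16$. Put $L=\log(1/\zeta)$. Under the alternative, $\epsilon=\alpha-R_M>0$ is the *margin*.

Each item also has a difficulty score $X$, such as the failure rate of earlier models on its prompt. We break ties at random, so $X$ is continuous. Our test uses only ranks, so the analysis takes $X$ uniform on $[0,1]$.

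**Data.** The pool $\mathcal D_J$ contains $n_J$ i.i.d. items with $X$ and $S_J$ visible. A procedure may request $S_M$ for items in the pool, adaptively unless stated otherwise.

**Judge models.** Both models below require $\gamma\ge0$. Conditions on undefined conditional rates are vacuous.

- A law is *$\delta$-invariant* if the TPR and FPR given $X=x$ are always within $\delta$ of their overall values. It is *invariant* if $\delta=0$.
- A law is in the *one-sided model* $\mathcal M_\delta$ if, for every $x$, the FPR on $\{X<x\}$ is at most $\mathrm{FPR}+\delta$, and the TPR and FPR on $\{X>x\}$ are both at most $\mathrm{TPR}+\delta$.

Every $\delta$-invariant law is in $\mathcal M_\delta$. Moreover, $\mathcal M_0$ contains every judge that is no worse than chance at each $x$ and whose two error probabilities are nondecreasing in $x$, however steeply. This is consistent with evidence that judges do worst on questions they cannot answer themselves (Krumdick et al., 2025).

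**Impurity.** Let $\eta(x)=P(S_M=1\mid X=x)$. For power statements only, we assume that $\eta$ is nondecreasing, and define
$$\omega_0(u)=\eta(u),\qquad \omega_1(u)=1-\eta(1-u),\qquad \omega=\omega_0+\omega_1 .$$
Thus $\omega(u)$ measures how far the easiest and hardest fractions $u$ of items are from being pure.

## 4 Tail-Calibrated Hypothesis Testing: Procedure

### 4.1 Problem Reformulation

As in Feng et al. (2026), $\mathcal H_0$ implies $R_J\ge\alpha'$, where $\alpha'=\alpha\,\mathrm{TPR}+(1-\alpha)\,\mathrm{FPR}$. Lower bounds on both rates therefore suffice. On a set $A$ of items,
$$\mathrm{FPR}_A=\frac{P(S_J=1\mid A)-P(S_J=1,S_M=1\mid A)}{1-P(S_M=1\mid A)}.$$
The first term needs no human labels. If $A$ is easy, the other two probabilities are small, and so are the variances of their estimates.

### 4.2 Judge Modelling

For each $k$ in a set $\mathcal K$, let $A_k$ and $B_k$ be the $k$ easiest and $k$ hardest items. We consider two designs.

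- **Chosen labels.** Take $\mathcal K=\{k\}$. Label $\lfloor n_M/3\rfloor$ uniformly chosen items from each of $A_k$, $B_k$ and the whole pool, or the entire set if it is smaller. Each set uses its own sample.
- **Random labels.** Label a uniformly random set of $n_M$ items. Take $\mathcal K$ to be the powers of two up to $n_J/2$.

Let $\underline P_C$ and $\overline P_C$ denote one-sided Clopper–Pearson bounds computed on a set $C$, each with error probability $\zeta/(6|\mathcal K|+2)$. Events involving $S_M$ use the labelled sample, and the others use all of $C$. With no observations the bounds are $0$ and $1$. Define
$$\widehat F=\max_{k}\frac{\big(\underline P_{A_k}(S_J=1)-\overline P_{A_k}(S_J=1,S_M=1)\big)_+}{1-\underline P_{A_k}(S_M=1)},\tag{1}$$
$$\widehat T=\max_{k}\max\left\{\underline P_{B_k}(S_J=1),\ \frac{\big(\underline P_{B_k}(S_J=1)-\overline P_{B_k}(S_J=1,S_M=0)\big)_+}{1-\underline P_{B_k}(S_M=0)}\right\}.\tag{2}$$

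### 4.3 Judge Based Testing

> **Algorithm 1: Tail-calibrated test** (inputs $\alpha,\zeta,\delta$ and a design)
>
> 1. Compute $\widehat F$ and $\widehat T$ from (1) and (2).
> 2. Set $c_J=\alpha\widehat T+(1-\alpha)\widehat F-\delta$.
> 3. On the whole pool, compute $\overline R_J=\overline P(S_J=1)$ and $\overline R_M=\overline P(S_M=1)$.
> 4. Reject $\mathcal H_0$ if $\overline R_J<c_J$ or $\overline R_M<\alpha$.

The second condition is a direct test, which takes over when the tails are uninformative.

## 5 Tail-Calibrated Hypothesis Testing: Guarantees

All proofs are in the appendices.

### 5.1 Type-I and Type-II Error Probabilities

**Theorem 5.1.** *Under either design, for all sample sizes and every law in $\mathcal M_\delta$ with $R_M\ge\alpha$, Algorithm 1 rejects with probability at most $\zeta$.*

**Implication: a poor score cannot invalidate the test under invariance.** Nothing is assumed about $\eta$ or about the values of TPR and FPR. The score may be fitted on separate judged data, at no cost in human labels.

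**Theorem 5.2.** *There is a universal constant $C$ with the following property. Let $\epsilon'=\gamma\epsilon>0$, and let the law be $\delta$-invariant with $\delta\le\epsilon'/4$. With chosen labels, Algorithm 1 has Type-II error at most $\zeta$ whenever*
$$\frac{CL}{\epsilon'^2}\le k\le\frac{n_J}8\qquad\text{and}\qquad n_M\ge CL\,\frac{\omega(4k/n_J)+\epsilon'}{\epsilon'^2}.$$

**Implication: only the extremes matter.** Items of intermediate difficulty may be arbitrarily ambiguous without affecting this bound.

### 5.2 Tail-Calibrated Testing vs Oracle Testing

Call an instance *$r$-regular* if the law is invariant, $\eta$ is nondecreasing, $\gamma\ge r>0$, the numbers $R_M,\alpha,\mathrm{TPR},\mathrm{FPR}$ lie in $[r,1-r]$, and $\epsilon\le r^2/8$.

Let $n^*$ be the least expected number of labels used at this instance by a procedure that has level $\zeta$ on all invariant laws and power at least $1/2$ here. The procedure may be sequential, randomized and tailored to the instance.

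**Theorem 5.3.** *There are $c,C>0$, depending only on $r$, such that for every $r$-regular instance with $m:=L/(n_J\epsilon^2)\le c$,*
$$cL\left(\frac1\epsilon+\frac{\omega(cm)}{\epsilon^2}\right)\ \le\ n^*\ \le\ CL\left(\frac1\epsilon+\frac{\omega(Cm)}{\epsilon^2}\right).$$
*Algorithm 1 attains the upper bound with $\delta=0$ and $k$ of order $L/\epsilon^2$. It does so with power at least $1-\zeta$, and with validity on all of $\mathcal M_0$.*

Up to a constant, $m\le c$ is the condition under which the oracle test itself has power.

**Corollary 5.4.** *Fix $\zeta$ and an invariant law with nondecreasing $\eta$ and $0<\mathrm{FPR}<\mathrm{TPR}<1$. Let $\epsilon=K\sqrt{L/n_J}$ for a sufficiently large constant $K$, and let $n_J\to\infty$. If $\{\eta=0\}$ and $\{\eta=1\}$ both have positive probability, then $n^*\asymp\sqrt{n_J}$. Otherwise $n^*\asymp n_J$.*

**Implication: the size of the Oracle Gap.** For fixed $\zeta$ and $n_M$ at most a small multiple of $n_J$, Theorem 5.3 gives the following rates.

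| Tails of $\eta$ | Smallest certifiable margin |
|---|---|
| Impure: $\omega(0+)>0$ | $n_M^{-1/2}$ |
| Polynomial: $\omega(u)\asymp u^{1/\beta}$ | $n_M^{-1}+(n_M^\beta n_J)^{-1/(2\beta+2)}$ |
| Pure: $\omega(u)=0$ for some $u>0$ | $n_M^{-1}+n_J^{-1/2}$ |

At $\beta=1$ the second term is $(n_Mn_J)^{-1/4}$, the geometric mean of the PPI and oracle rates.

### 5.3 Tail-Calibrated Testing vs Assumption-Free Testing

**Theorem 5.5.** *Consider an invariant law with $\sigma^2=\mathbb E\operatorname{Var}(S_M\mid X,S_J)>0$. Suppose $8\epsilon/\sigma^2\le\min(\delta,\gamma)$. Any procedure with level $\zeta$ on all $\delta$-invariant laws and power at least $1/2$ at this law uses at least $L\sigma^4/(2\epsilon^2)$ labels in expectation, for every $n_J$.*

**Implication: the judge model is necessary.** For fixed $\gamma$ and $\sigma$, Theorem 5.2 tolerates deviations from invariance up to a small multiple of $\epsilon$. Guarding against arbitrary deviations of a large multiple of $\epsilon$ restores the cost $1/\epsilon^2$. Guarding against one-sided deviations of any size costs only a constant factor, by Theorem 5.3.

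### 5.4 Random Calibration Sets

Define
$$\Psi(m,\epsilon)=\inf_{m\le u\le1/2}\frac{\omega_0(u)+\epsilon}{u\epsilon^2}+\mathbf 1\{\omega_1(m)>\epsilon\}\inf_{m\le u\le1/2}\frac{\omega_1(u)+\epsilon}{u\epsilon^2}.$$

**Theorem 5.6.** *Let $L'=L+\log\log n_J$ and $m'=L'/(n_J\epsilon^2)$. For an $r$-regular instance with $m'\le c$, Algorithm 1 with random labels and $\delta=0$ has Type-II error at most $\zeta$ if*
$$n_M\ge CL'\,\Psi(Cm',\epsilon/C).$$
*Any procedure that uses $n_M$ random labels, has level $\zeta$ on invariant laws and has power at least $1/2$ needs*
$$n_M\ge cL\,\Psi(cm,C\epsilon)/\log(1/\epsilon).$$
*Here $c,C$ depend only on $r$, and $m$ is as in Theorem 5.3.*

**Implication: choosing labels is not essential.** With pure tails, about $1/\epsilon$ random labels suffice. This version of the test needs no advance choice of $\epsilon$ or $k$.

### 5.5 Graded Judges

Now let $X$ and a real-valued $S_J$ take finitely many values, each with positive probability, and be independent given $S_M$. The two may be different judges. Let $P_y$ and $Q_y$ be their respective laws given $S_M=y$.

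We treat the limit of unlimited verdicts. The law of $(X,S_J)$ is known, and a procedure may request the label of a fresh item with any possible value of this pair. It must have level $\zeta$ on all conditionally independent laws with this marginal and with $\mathbb E[S_J\mid S_M=1]\ge\mathbb E[S_J\mid S_M=0]$. Define $n^*$ accordingly. At the true law, we assume that this inequality is strict and that $P_0\ne P_1$.

Let $\ell_-,\ell_+\in[0,\infty]$ be the smallest and largest values of $P_1/P_0$, and $\lambda_-,\lambda_+$ those of $Q_1/Q_0$. Put $\rho=R_M/(1-R_M)$, $t=\epsilon/(1-R_M)$ and
$$\Lambda(t)=\frac{\rho\ell_-+t}{\lambda_+t^2}\mathbf 1\{t\lambda_+\le1\}+\frac{\rho\lambda_-+t}{\ell_+t^2}\mathbf 1\{t\ell_+\le1\}.$$

**Theorem 5.7.**

*(a) If $\alpha/(1-\alpha)\le4\rho$, then $cL\Lambda(2t)\le n^*\le CL\Lambda(t/3)$ with universal constants. The upper bound is attained, with power $1-\zeta$, by a test that does not know the true law. It labels only items with likelihood ratios $(\ell_-,\lambda_+)$ or $(\ell_+,\lambda_-)$.*

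*(b) If $\ell_-=0$, $\ell_+=\infty$ and $t\lambda_+<1$, the largest power attainable with at most $n$ labels is exactly*
$$\min\{1,\ \zeta(1-t\lambda_+)^{-n}\}.$$

*(c) Suppose all $P_y,Q_y$ are strictly positive, and put $a=\sqrt{\ell_-/\lambda_+}$ and $b=\sqrt{\lambda_-/\ell_+}$. The smallest Cramér–Rao variance for $R_M$ per label, over all labelling designs, is*
$$R_M(1-R_M)\left(\frac{a+b}{1+ab}\right)^2 .$$

**Implication: select judges by their extreme verdicts.** In this limit, average accuracy does not enter the label complexity. If each view has a verdict that never falsely signals failure, then $\Lambda=0$, as in capture–recapture estimation. The constants in (a) are uniform even for rare failures.

### 5.6 Graded Human Scores

Let $S_M\in\{1,\dots,K\}$ be a grade with nonconstant loss vector $v\in\mathbb R^K$, and let $R_M=\mathbb E\,v_{S_M}$. Let $X$ and $S_J$ be finite-valued. We return to a finite pool, and require level $\zeta$ on all laws under which $X$ and $S_J$ are independent given $S_M$.

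Write $\eta(x)\in\mathbb R^K$ for the grade distribution in stratum $x$, and $\bar\eta=\mathbb E\eta(X)$. At the true law, assume that every stratum has positive probability, that the $\eta(x)$ span $\mathbb R^K$, and that the confusion matrix $Q_{sy}=P(S_J=s\mid S_M=y)$ is strictly positive with rank $K$. Define
$$W_y=\operatorname{span}\{\eta(x):\eta_y(x)=0\}.$$

**Theorem 5.8.** *For all small $\epsilon$ and all $n_J\ge CL/\epsilon^2$, we have $n^*\asymp L/\epsilon$ if*
$$\text{there is }z\in\mathbb R^K\text{ with }v_y\bar\eta-z\in W_y\text{ for every }y,\tag{3}$$
*and $n^*\asymp L/\epsilon^2$ otherwise. The constants depend on the law and on $v$. One finite-sample valid test with random labels attains both rates.*

**Implication: no stratum needs to be pure.** With three grades, suppose each grade is absent from two strata with different grade distributions. Then $W_y$ is the whole hyperplane on which coordinate $y$ vanishes, and $z_y=v_y\bar\eta_y$ solves (3).

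## 6 A Worked Example

This section is a calculation, not an experiment. Take three strata with masses $0.28,0.70,0.02$ and failure rates $0,0.3,1$, so that $R_M=0.23$. Let the judge be invariant with $\mathrm{TPR}=0.9$ and $\mathrm{FPR}=0.1$. Take $\alpha=0.25$, $\zeta=0.05$ and unlimited verdicts.

The first three rows below use the normal approximation $n\approx(1.645+0.842)^2V/\epsilon^2$, where $V$ is the variance per label.

| Method | $V$ | Labels for 80% power |
|---|---|---|
| Direct test | 0.177 | about 2,700 |
| Efficient stratified PPI | 0.059 | about 910 |
| Optimal active PPI | 0.037 | about 570 |
| Theorem 5.7(b) | n/a | exactly 11 |

Twelve labels give power one. They are all spent on flagged items in the easiest stratum. The baselines need no judge model, so the table measures the value of that model in an ideal case.

## 7 Conclusion

Combining stratified judge modelling with PPI can close the Oracle Gap up to a constant factor. For an invariant pass/fail judge, the cost is determined by the purity of the extreme strata, and it can be as small as the square root of the number of verdicts.

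**Limitations.** Validity survives one-sided departures from invariance, but our savings require departures no larger than the order of the margin. Optimality is proved only at invariant laws. If $X$ is a second judge whose errors are positively correlated with those of the first, the TPR condition can fail and a slack $\delta$ is needed. Theorem 5.6 has a logarithmic gap, and Theorem 5.7 assumes unlimited verdicts. Our constants are not optimized, and we have not tested the assumptions on real judges.

## References

- Angelopoulos, Bates, Fannjiang, Jordan and Zrnic (2023). Prediction-powered inference. *Science*.
- Chen, Lu, Li, Guo and Li (2026). Efficient inference for noisy LLM-as-a-judge evaluation. arXiv:2601.05420.
- Dorner, Nastl and Hardt (2025). Limits to scalable evaluation at the frontier: LLM as judge won't beat twice the data. *ICLR*.
- Elfving (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.*
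- Feng, Shen, Balashankar, Gerner-Beuerle and Rodrigues (2026). Noisy but valid: Robust statistical evaluation of LLMs with imperfect judges. arXiv:2601.20913.
- Fisch et al. (2024). Stratified prediction-powered inference for hybrid language model evaluation. *NeurIPS*.
- Hall and Zhou (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.*
- Henry, Kitamura and Salanié (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics*.
- Hui and Walter (1980). Estimating the error rates of diagnostic tests. *Biometrics*.
- Kaufmann, Cappé and Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Krone and Kubjas (2021). Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Anal. Appl.*
- Krumdick et al. (2025). No free labels: Limitations of LLM-as-a-judge without human grounding. arXiv preprint.
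- Liu and Tao (2016). Classification with noisy labels by importance reweighting. *IEEE TPAMI*.
- Manski and Pepper (2000). Monotone instrumental variables. *Econometrica*.
- Menon, van Rooyen, Ong and Williamson (2015). Learning from corrupted binary labels via class-probability estimation. *ICML*.
- Muslea, Minton and Knoblock (2006). Active learning with multiple views. *JAIR*.
- Rogan and Gladen (1978). Estimating prevalence from the results of a screening test. *Am. J. Epidemiol.*
- Shen, Balashankar, Fisch, Madras and Rodrigues (2026). Robust LLM evaluation with boundedly bad judges: A constrained maximum likelihood approach. arXiv:2604.03257.
- Zrnic and Candès (2024). Active statistical inference. *ICML*.

# Appendix

We abbreviate $Y=S_M$, $S=S_J$, $R=R_M$, $T=\mathrm{TPR}$ and $F=\mathrm{FPR}$. We write $\pi(x,s)=P(Y=1\mid X=x,S=s)$, and $\mathrm{kl}$ for the Bernoulli divergence.

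## A Two Standard Tools

**Lemma A.1.** *Let $Z\sim\mathrm{Bin}(n,p)$, and let $\overline p$ be the upper Clopper–Pearson bound with error probability at least $e^{-h}$. With probability at least $1-e^{-h}$,*
$$\overline p-p\le6\sqrt{p(1-p)h/n}+5h/n .$$
*The same holds for $p-\underline p$.*

*Proof.* Let $b(p)=\sqrt{2p(1-p)h/n}+2h/(3n)$. By Bernstein's inequality, $Z/n\le p+b(p)$ with the stated probability. The same inequality at parameter $\overline p$, together with the definition of $\overline p$, gives $\overline p\le Z/n+b(\overline p)$.

Suppose $D=\overline p-p>0$. Then $\overline p(1-\overline p)\le p(1-p)+D$, so
$$D\le2b(p)+\sqrt{2Dh/n}\le2b(p)+D/2+h/n .$$
Rearranging proves the claim. The lower bound is symmetric. ∎

**Lemma A.2.** *Suppose a procedure rejects with probability at least $1/2$ under $P$ and at most $\zeta$ under $P'$. Then the divergence from the law of its observations under $P$ to their law under $P'$ is at least $L/4$.*

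*Proof.* By data processing, it is at least $\mathrm{kl}(1/2\,\|\,\zeta)\ge\frac12\log\frac1{4\zeta}\ge L/4$. ∎

By the chain rule, this divergence is that of the data shown initially, plus the $P$-expected sum of the conditional divergences of the requested labels. We bound the latter using the chi-square bound
$$\mathrm{kl}(\pi\,\|\,\pi')\le\frac{g}{\pi'}\cdot\frac{g}{1-\pi'},\qquad g=\pi'-\pi\ge0.\tag{4}$$

## B Guarantees for Algorithm 1

### B.1 Proof of Theorem 5.1

Fix $k$. Condition on the $(k+1)$-st smallest score $x$, on which items form $A_k$, and on which of them are sampled for labelling. The items of $A_k$ are then i.i.d. from $P(\cdot\mid A)$, where $A=\{X<x\}$. Its three bounds are therefore exact binomial bounds under this law. The same holds for $B_k$, with a set $B=\{X>x'\}$, and for the two whole-pool bounds.

All $6|\mathcal K|+2$ bounds thus hold with probability at least $1-\zeta$. On this event, the numerator in (1) is at most
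$$P(S=1,Y=0\mid A)\le(F+\delta)P(Y=0\mid A)\le(F+\delta)\big(1-\underline P_{A_k}(Y=1)\big).$$
Hence $\widehat F\le F+\delta$. In the same way, the fraction in (2) is at most $T+\delta$. So is $P(S=1\mid B)$, which is an average of the TPR and FPR on $B$. Hence $\widehat T\le T+\delta$.

Under $\mathcal H_0$ it follows that
$$c_J\le F+\gamma\alpha\le F+\gamma R=R_J\le\overline R_J,$$
and also $\overline R_M\ge R\ge\alpha$. The test does not reject. ∎

### B.2 Proof of Theorem 5.2

Write $\omega=\omega(4k/n_J)$. If $\omega\ge1/2$, the direct bound uses at least $CL/(7\epsilon^2)$ labels. Lemma A.1 then gives $\overline R_M<\alpha$ with probability at least $1-\zeta$.

Suppose $\omega<1/2$. The number of scores below $4k/n_J$ is binomial with mean $4k$. By Chernoff's bound it exceeds $k$, except with probability $e^{-9k/8}\le\zeta/10$. In that case $P(Y=1\mid A)\le\omega$. Likewise $P(Y=0\mid B)\le\omega$, except with probability $\zeta/10$.

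Put $n_0=\min(\lfloor n_M/3\rfloor,k)$, and apply Lemma A.1 with $h=\log(10/\zeta)\le2L$. With total probability at least $1-\zeta$, the preceding events hold, and the six tail bounds and $\overline R_J$ each overshoot their targets by at most
$$e=C_1\Big(\sqrt{L/k}+\sqrt{\omega L/n_0}+L/n_0\Big),$$
where $C_1$ is universal. With $a=P(Y=0\mid A)\ge1/2$, this gives
$$\widehat F\ge\frac{a\,\mathrm{FPR}_A-2e}{a+e}\ge\mathrm{FPR}_A-6e\ge F-\delta-6e.\tag{5}$$
Similarly $\widehat T\ge T-\delta-6e$. Since $\alpha'=R_J+\epsilon'$, we obtain
$$c_J-\overline R_J\ge\epsilon'-2\delta-7e.$$
For $C$ large enough, the hypotheses give $e<\epsilon'/14$. The right side is then positive, and the test rejects. ∎

## C Optimality

### C.1 Proof of Theorem 5.3 and Corollary 5.4

The upper bound is Theorem 5.2 with $k=\lceil CL/(r\epsilon)^2\rceil$. For the lower bound, put
$$t=\frac{2\epsilon}r\le\frac r4,\qquad m_1=\frac{r^3m}{512}\le\frac r2 .$$
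We construct two invariant null laws. Each has the same law of $(X,S)$ as the truth outside a tail $E$ of mass $m_1$. Write $Q_y(s)=P(S=s\mid Y=y)$.

**First law.** Let $E=[0,m_1)$. Set
$$T'=T,\qquad F'=\frac{F-tT}{1-t},\qquad \eta'=\eta+t(1-\eta)\mathbf 1_{E^c}.$$
Then $r/2\le F'\le F$ and $F-F'\le2t$. Also $R'-R\ge t(1-R-m_1)\ge\epsilon$, so this law is in the null.

For $x\notin E$, the change moves conditional mass $t(1-\eta)Q_1(s)$ from $(Y,S)=(0,s)$ to $(1,s)$. The law of $S$ given $x$ is therefore unchanged. Since $Q_1/Q_0\le1/r$, (4) gives
$$\mathrm{kl}(\pi\,\|\,\pi')\le\frac{t(1-\eta)}{\eta+t(1-\eta)}\cdot\frac{tQ_1(s)}{Q_0(s)-tQ_1(s)}\le\frac{3t^2}{r(\eta+t)}.\tag{6}$$

**Second law.** This law is used when $\omega_1(m_1)\ge2t$. Let $E=(1-m_1,1]$ and set
$$F'=F,\qquad T'=\frac{T+tF}{1+t},\qquad \eta'=\eta+t\eta\mathbf 1_{E^c}.$$
Outside $E$ we have $1-\eta\ge2t$, so $\eta'\le1$. Also $F\le T'\le T$, $T-T'\le t$ and $R'-R\ge t(R-m_1)\ge\epsilon$.

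For $x\notin E$, the mass moved from $(0,s)$ to $(1,s)$ is $t\eta Q_0(s)$. Hence
$$\mathrm{kl}(\pi\,\|\,\pi')\le\frac{tQ_0(s)}{Q_1(s)+tQ_0(s)}\cdot\frac{t\eta}{1-\eta-t\eta}\le\frac{3t^2}{r(1-\eta+t)}.\tag{7}$$

**Counting labels.** In either comparison, reveal all labels in $E$ for free. On $E$ only the judge's rate has changed, so each item there contributes at most $\mathrm{kl}(F\|F')$ or $\mathrm{kl}(T\|T')$. Both are at most $16t^2/r$. The initial data therefore have divergence at most $16n_Jm_1t^2/r=L/8$.

By Lemma A.2, the labels requested outside $E$ contribute at least $L/8$. Monotonicity of $\eta$, with (6) and (7), gives
$$n^*\ge\frac{rL}{24t^2}\big(\omega_i(m_1)+t\big)$$
for $i=0$, and also for $i=1$ when $\omega_1(m_1)\ge2t$. If $\omega_1(m_1)<2t$, then $\omega(m_1)+\epsilon\le\omega_0(m_1)+3t$, and the case $i=0$ suffices. This proves the theorem.

For the corollary, $m=K^{-2}$ is constant. Moreover, $\omega(u)=0$ for some $u>0$ exactly when $\{\eta=0\}$ and $\{\eta=1\}$ both have positive probability. ∎

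### C.2 Proof of Theorem 5.5

Put $t=\epsilon/\sigma^2\le1/8$. Keep the law of $(X,S)$ and set $\pi'=\pi+t\pi(1-\pi)$. Then $R'=\alpha$.

The joint density is multiplied by $1+t(Y-\pi)\in[1-t,1+t]$. Every conditional probability therefore changes by at most $2t/(1-t)\le4t$. The new law is thus $8t$-invariant, with $\gamma'\ge\gamma-8t\ge0$.

By (4), each label contributes at most $2t^2\pi(1-\pi)\le t^2/2$. Lemma A.2 gives the bound $L/(2t^2)$. ∎

### C.3 Proof of Theorem 5.6

**Upper bound.** Put $\epsilon_0=\epsilon/C$. Choose $u\in[Cm',1/2]$ that attains the first infimum in $\Psi(Cm',\epsilon_0)$ within a factor of two. If $\omega_0(u)\ge1/2$, then $n_M\ge CL'/(2\epsilon_0^2)$ and the direct test succeeds.

Otherwise take $k\in\mathcal K$ with $n_Ju/8<k\le n_Ju/4$. Then $k\ge CL'/(8\epsilon^2)$. The number of labelled items in $A_k$ is hypergeometric, with mean at least
$$\frac{n_Mu}8\ge\frac{CL'}{16}\cdot\frac{\omega_0(u)+\epsilon_0}{\epsilon_0^2}.$$
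By Chernoff's bound it is at least half its mean, except with probability $\zeta/20$.

Now repeat the argument for (5), with $h$ of order $L'$ and each exceptional event given probability $\zeta/20$. It yields $\widehat F\ge F-6e$, where $e/\epsilon$ is as small as we wish for large $C$.

If $\omega_1(Cm')>\epsilon_0$, the second infimum gives $\widehat T\ge T-6e$ in the same way, unless the direct test already succeeds. If $\omega_1(Cm')\le\epsilon_0$, take the tail size corresponding to $u=Cm'$. The first term in (2) then gives $\widehat T\ge T-\epsilon_0-e$.

In both cases $c_J-\overline R_J\ge\gamma\epsilon-\epsilon_0-7e>0$ for large $C$. There are fewer than twenty exceptional events.

**Lower bound.** Use the two laws of Appendix C.1. With random labels, (6) and (7) give
$$\frac L8\le\frac{3n_Mt^2}r\int_{m_1}^1\frac{du}{\omega_i(u)+t}.$$
Let $H=\sup_{m_1\le u\le1/2}u/(\omega_i(u)+t)$, so that $H\ge1/4$. By monotonicity, the integrand is at most $\min(2H/u,1/t)$ on $[m_1,1]$. The integral is therefore at most $2H(1+\log(2/t))$.

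Finally, $1/(t^2H)$ is the corresponding infimum in $\Psi(m_1,t)$, and the second law is available whenever $\omega_1(m_1)>2t$. Thus $n_M\ge cL\Psi(m_1,2t)/\log(1/\epsilon)$. ∎

## D Graded Judges: Proof of Theorem 5.7

### D.1 The laws compatible with the verdicts

Let $M$ be the law of $(X,S)$, with marginals $\mu$ and $\nu$. Define
$$\phi=\sqrt{R(1-R)}\,\frac{P_1-P_0}\mu,\qquad\psi=\sqrt{R(1-R)}\,\frac{Q_1-Q_0}\nu .$$
Conditional independence gives $M(x,s)=\mu(x)\nu(s)(1+\phi(x)\psi(s))$.

The rank-one term is nonzero. Any admissible law with marginal $M$ therefore has functions $(\theta\phi,\psi/\theta)$, and the orientation condition forces $\theta>0$. If its failure odds are $\rho'$, put $p=\sqrt{\rho'}/\theta$ and $q=\theta\sqrt{\rho'}$. Then
$$P_1'=\mu(1+\phi/p),\quad P_0'=\mu(1-q\phi),\quad Q_1'=\nu(1+\psi/q),\quad Q_0'=\nu(1-p\psi),\quad \rho'=pq .$$
Conversely, these formulas define an admissible law with marginal $M$ whenever they are nonnegative. Writing $\phi_\pm,\psi_\pm$ for the extreme values, this is the rectangle
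$$-\phi_-\le p\le1/\psi_+,\qquad-\psi_-\le q\le1/\phi_+ .$$
The truth is $p=q=p_*:=\sqrt\rho$. At a cell $(x,s)$, the odds of failure are
$$\frac{p+\phi}{1-p\psi}\cdot\frac{q+\psi}{1-q\phi}.\tag{8}$$

Call $(\phi_-,\psi_+)$ *cell 1* and $(\phi_+,\psi_-)$ *cell 2*. They have likelihood ratios $(\ell_-,\lambda_+)$ and $(\ell_+,\lambda_-)$, and they are determined by $M$. Cell 1 has positive mass exactly when the interval for $p$ is nondegenerate. Exchanging the two views exchanges $p$ with $q$, and cell 1 with cell 2.

A law $(p,p_*)$ with $p>p_*$ keeps $P_0$ and $Q_1$ fixed. If its failure rate is $R+\tau(1-R)$, it is obtained by moving mass
$$\tau(1-R)P_0(x)Q_1(s)\tag{9}$$
from $Y=0$ to $Y=1$ in each cell. This is possible exactly when $\tau\lambda_+\le1$. In cell 1 it raises the failure probability from $\pi_1$ to $\pi_1+g$, where
$$\pi_1=\frac{\rho\ell_-\lambda_+}{1+\rho\ell_-\lambda_+},\qquad g=(1-\pi_1)\tau\lambda_+.\tag{10}$$

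**Lemma D.1.** *Let $(p,q)$ be in the rectangle, with $p\ge p_0>p_*$ and $pq\ge p_0p_*$. Then the failure probability in cell 1 is at least its value under $(p_0,p_*)$.*

*Proof.* Consider (8) at cell 1. The derivative of the logarithm of the first factor with respect to $\log p$ is
$$\frac p{p+\phi_-}+\frac{p\psi_+}{1-p\psi_+}\ge1 .$$
The corresponding derivative of the second factor, with respect to $\log q$, is
$$\frac q{q+\psi_+}+\frac{q\phi_-}{1-q\phi_-}=\frac{q(1+\phi_-\psi_+)}{(q+\psi_+)(1-q\phi_-)}\in[0,1].$$
In passing from $(p_0,p_*)$ to $(p,q)$, the first logarithm gains at least $\log(p/p_0)$. The second loses at most $\max\{0,\log(p_*/q)\}\le\log(p/p_0)$. ∎

### D.2 Part (a)

**Lower bound.** Suppose $2t\lambda_+\le1$, and use (9) with $\tau=t$. This gives a null law. By (4), a label in any cell contributes at most
$$\frac t{\rho\ell_-+t}\cdot\frac{t\lambda_+}{1-t\lambda_+}\le\frac{2\lambda_+t^2}{\rho\ell_-+t}.$$
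Apply Lemma A.2, and repeat with the views exchanged. Together the two bounds give $n^*\ge L\Lambda(2t)/16$.

**Upper bound.** Put half of the labels in each of cells 1 and 2 that has positive mass. Compute upper Clopper–Pearson bounds with error probability $\zeta/2$ each. Reject if every null law in the rectangle violates one of them. This test has level $\zeta$.

Let $\kappa=\alpha/((1-\alpha)\rho)\le4$ and $p_0=p_*\sqrt\kappa$. The value of $\tau$ for $(p_0,p_*)$ is
$$\tau=\frac{\rho(\sqrt\kappa-1)}{1+\rho\sqrt\kappa}\ge\frac13\cdot\frac{\rho(\kappa-1)}{1+\rho\kappa}=\frac t3 .$$

A null law with $p\ge q$ has $p\ge p_0$ and $pq\ge p_0p_*$. If $\tau\lambda_+>1$, there is no such law. Otherwise Lemma D.1 shows that all such laws are excluded once the bound in cell 1 is below $\pi_1+g$. By (10) and $\tau\lambda_+\le1$,
$$\frac{\pi_1(1-\pi_1)}{g^2}=\frac{\rho\ell_-}{\lambda_+\tau^2},\qquad\frac1g=\frac1{\tau\lambda_+}+\frac{\rho\ell_-}\tau\le\frac{\rho\ell_-+\tau}{\lambda_+\tau^2}.$$
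Lemma A.1 shows that $CL(\rho\ell_-+\tau)/(\lambda_+\tau^2)$ labels exclude them with probability at least $1-\zeta/2$.

Cell 2 excludes the laws with $q\ge p$ in the same way. Since $\Lambda$ is nonincreasing, $CL\Lambda(t/3)$ labels suffice. ∎

### D.3 Part (b)

Under the null law (9) with $\tau=t$, each outcome of each label has at least $1-t\lambda_+$ times its true probability. For any procedure with at most $n$ labels, this gives $\zeta\ge(1-t\lambda_+)^n\times\text{power}$.

Conversely, $\ell_+=\infty$ forces $q\le p_*$. Every null law therefore satisfies Lemma D.1 with $p_0=\kappa p_*$. Since $\ell_-=0$, (10) shows that cell 1 has failure probability $0$ under the truth and at least $t\lambda_+$ under every null law.

Label $n$ items in cell 1. If none fails, reject with probability $\min\{1,\zeta(1-t\lambda_+)^{-n}\}$. This test has level $\zeta$ and attains the bound. ∎

### D.4 Part (c)

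Use the coordinates $(\log p,\log q)$. At the truth, the gradient of $R$ is $R(1-R)(1,1)$. By (9), the gradient of $\pi$ is $R(1-R)(P_0Q_1,P_1Q_0)/M$. Also $\pi(1-\pi)=R(1-R)P_0P_1Q_0Q_1/M^2$.

A label therefore has Fisher information $R(1-R)(w,w^{-1})^\top(w,w^{-1})$, where $w=\sqrt{P_0Q_1/(P_1Q_0)}\in[b,1/a]$. The Cramér–Rao variance of a design $\xi$ is
$$R(1-R)\sup_{h\in\mathbb R^2}\frac{(h_1+h_2)^2}{\mathbb E_\xi(h_1w+h_2/w)^2}.$$

Take $h=(a,b)$. The positive convex function $aw+b/w$ equals $1+ab$ at both endpoints, so it is at most $1+ab$ throughout. This proves the lower bound.

For attainment, write $(1,1)=k_1(1/a,a)+k_2(b,1/b)$, where $k_1,k_2\ge0$ because $a,b<1$. Taking the inner product with $(a,b)$ gives $k_1+k_2=(a+b)/(1+ab)$. Weight cells 1 and 2 in proportion to $k_1$ and $k_2$. By Cauchy–Schwarz, the supremum is then at most $(k_1+k_2)^2$. ∎

## E Graded Human Scores: Proof of Theorem 5.8

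Constants in this appendix depend on the true law and on $v$.

**The test.** Form two-sided Clopper–Pearson intervals for every cell of $(X,S)$ from the pool, and for every cell of $(X,Y)$ from the random labels. Give them total error probability $\zeta$. Reject if no conditionally independent null law fits all the intervals. The level is at most $\zeta$.

**Upper bounds.** Put $e=\sqrt{L/n_J}$ and $f=\sqrt{L/n_M}$. Both are small when $\epsilon$ is small. By Lemma A.1, with probability at least $1-\zeta$, every law that fits the intervals satisfies
$$\mu'=\mu+O(e),\qquad Q'\eta'(x)=Q\eta(x)+O(e),\qquad\eta'(x)=\eta(x)+O(f),$$
$$\eta_y'(x)=O(f^2)\quad\text{whenever }\eta_y(x)=0 .$$
Here $\mu$ is the law of $X$. In particular $R'-R=O(e+f)$, so $CL/\epsilon^2$ labels always suffice.

Now suppose (3) holds, and write $v_y\bar\eta=z+\sum_{x:\eta_y(x)=0}\kappa_{xy}\eta(x)$. Taking coordinate $y$ and summing over $y$ gives $R=\mathbf 1^\top z$.

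Since the $\eta(x)$ span $\mathbb R^K$, the estimates above give $Q'=Q+O(e+f)$. Thus $Q'$ has a left inverse $Q'^+$ of bounded norm. With $A=Q'^+Q$, we have
$$\eta'(x)=A\eta(x)+O(e).$$
Summing coordinates and using the spanning property again gives $\mathbf 1^\top A=\mathbf 1^\top+O(e)$. Therefore
$$\begin{aligned}R'&=\sum_y\big(A(v_y\bar\eta)\big)_y+O(e)\\&=\mathbf 1^\top Az+\sum_y\sum_{x:\eta_y(x)=0}\kappa_{xy}\,\eta_y'(x)+O(e)\\&=R+O(e+f^2).\end{aligned}$$
If $n_J\ge CL/\epsilon^2$ and $n_M\ge CL/\epsilon$, no null law fits, and the test rejects.

**Lower bounds.** For a $K\times K$ matrix $G$ with $\mathbf 1^\top G=0$ and small $t$, put
$$\eta'(x)=(I+tG)\eta(x),\qquad Q'=Q(I+tG)^{-1}.$$
The matrix $Q'$ is strictly positive and its columns sum to one. If every $\eta'(x)$ is nonnegative, this defines an admissible law. It has the same law of $(X,S)$ as the truth, and $R'=R+t\,v^\top G\bar\eta$.

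First take $G=e_{y^*}\mathbf 1^\top-I$, where $y^*$ maximizes $v$ and $e_{y^*}$ is its basis vector. The spanning property makes $\bar\eta$ strictly positive, so $v^\top G\bar\eta>0$. Hence some $t=O(\epsilon)$ gives a null law. It satisfies $P'\ge(1-O(t))P$ in every cell, so each label contributes $O(\epsilon)$. Lemma A.2 gives $n^*\ge cL/\epsilon$.

Next suppose (3) fails. Then the tuple $(v_y\bar\eta)_y$ lies outside the subspace
$$\{(z+w_y)_y:z\in\mathbb R^K,\ w_y\in W_y\}.$$
There is consequently a matrix $G$, with rows $G_y$, that is orthogonal to this subspace and has $v^\top G\bar\eta=1$. Orthogonality means that $\sum_yG_y=0$ and $G_y\perp W_y$.

Take $t=\epsilon$. The zeros of $\eta$ are preserved, and its other entries stay positive. The resulting null law has the same support as $P$, with $P'/P=1+O(\epsilon)$ there. By the chi-square bound, each label contributes $O(\epsilon^2)$. Lemma A.2 gives $n^*\ge cL/\epsilon^2$. ∎
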